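\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\title[Relaxed greedy strategies]{The Optimal Rate of Relaxed Greedy Strategies for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A relaxed greedy algorithm minimizes a convex function $E$ on a Hilbert space by rescaling the current iterate and adding one greedily chosen basis element. We determine the best dimension-free rate of such algorithms when $E$ is smooth and strongly convex and its minimizer is sparse. This rate is $m^{-2}$. It is attained by an algorithm without line search, whose $m$-th iterate has only $O(\log m)$ terms. For an explicit objective function, no choice of nonnegative coefficients gives the rate $o(m^{-2})$. For the standard algorithms, which choose their coefficients by minimization, the exponent in the classical rate $m^{-1}$ cannot be improved.

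\noindent
{\bf Key Words:} Relaxed Greedy Algorithms, Convex Optimization, Optimal Rates, Frank--Wolfe Method.
\end{abstract}
\maketitle

\section{Introduction}
\label{Intr}

Many problems in statistics, signal processing and numerical analysis call for a sparse approximate solution of
\begin{equation}
\label{Eq}
\inf_{x\in H}E(x),
\end{equation}
where $E$ is a convex function on a real Hilbert space $H$ of very large or infinite dimension. In this situation one needs error estimates that are free of the dimension, and greedy algorithms provide them. Let $\D$ be a symmetric dictionary, that is, a subset of the unit ball with $\D=-\D$ and dense span. At step $m$, a greedy algorithm selects the element $\phi_m\in\D$ best correlated with $-E'(x_{m-1})$. Orthogonal Matching Pursuit, or OMP(co), then minimizes $E$ over the span of $\phi_1,\dots,\phi_m$, which is a problem in $m$ variables. A {\it relaxed} algorithm sets
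\begin{equation}
\label{relax}
x_m=\omega_mx_{m-1}+c_m\phi_m,\qquad \omega_m,c_m\ge0,
\end{equation}
and has only two numbers to choose. The second family contains the Frank--Wolfe method \cite{FW}, matching pursuit, boosting with any step size, and the relaxed and rescaled algorithms of \cite{T1,GP}. If $E$ has a Lipschitz gradient and its minimizer $\bar x$ lies in a multiple of the closed convex hull of $\D$, then both families contain algorithms with
$$
e_m:=E(x_m)-E(\bar x)=O(m^{-1}),
$$
see \cite{Z,T1,GP,DT}.

Nguyen and Petrova \cite{NP} showed that OMP(co) does much better when $E$ is also uniformly convex, $\D=\{\pm\varphi_j\}$ comes from an orthonormal basis, and $\bar x$ has only $K$ nonzero coefficients (see also \cite{T2}). We work mainly with the global form of the principal case of their assumptions. Throughout, $E$ is Frechet differentiable.

\vskip .1in
\noindent
{\bf Condition 1:} There is $\al>0$ such that
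$$
E(x')-E(x)-\lan E'(x),x'-x\ran\le\al\|x'-x\|^2,\qquad x,x'\in H.
$$

\noindent
{\bf Condition 2:} There is $\be>0$ such that
$$
E(x')-E(x)-\lan E'(x),x'-x\ran\ge\be\|x'-x\|^2,\qquad x,x'\in H.
$$

\noindent
We write $\kappa:=\al/\be$. In this case, the estimate of \cite{NP} for OMP(co) is exponential, $e_m\le C(1-c/K)^m$. Its proof rests on the orthogonality of $E'(x_m)$ to all elements selected so far, a property that relaxed algorithms lack. This leaves open whether {\bf Condition 2} and the sparsity of $\bar x$ are of any use to the inexpensive algorithms \eqref{relax}.

Theorem \ref{upper} and Theorem \ref{lower} answer this question. For an orthonormal basis they give the following.

\vskip .1in
\noindent
(i) There is a relaxed algorithm, which performs no minimization at all, such that
$$
e_m\le Cm^{-2},\qquad \|x_m-\bar x\|\le Cm^{-1},
$$
and $x_m$ has at most $K+C\log(m+2)$ nonzero coefficients. The constants depend only on $\al$, $\be$, $K$ and a bound for the $\ell_1$ norm of $\bar x$.

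\vskip .1in
\noindent
(ii) This rate is optimal. There is a function $E$, with $K=3$, for which every sequence of the form \eqref{relax} satisfies $\limsup m^2e_m>0$. The coefficients may be chosen with full knowledge of $E$ and $\bar x$.

\vskip .1in
\noindent
(iii) Choosing the coefficients by minimization loses the gain. For each $\e>0$, the function in (ii) can be chosen so that the algorithms with line search, with rescaling and with free relaxation all fail to have the rate $O(m^{-1-\e})$.
\vskip .1in

The error bound in (i) is a case of a Lebesgue-type inequality with leading constant one. That inequality holds for arbitrary minimizers, and for redundant dictionaries of the kind used in compressed sensing.

The closest earlier results concern the Frank--Wolfe method for constrained problems in $\R^d$. Canon and Cullum \cite{CC} and Wolfe \cite{W} showed that with line search its exponent need not exceed one. Bach \cite{Ba} and Wirth, Kerdreux and Pokutta \cite{WKP} found that prescribed steps can give $O(m^{-2})$, and we take our relaxation sequence from \cite{WKP}. On polytopes, these results need either a ball around the minimizer inside the feasible set, or strict complementarity. Neither is available for \eqref{Eq}: the convex hull of an infinite orthonormal system has empty interior, and $E'(\bar x)=0$. As a by-product of our proof, we remove both assumptions for every polytope (Theorem \ref{poly}).

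The constrained lower bounds do not transfer to \eqref{Eq} either, since in $\R^d$ matching pursuit converges exponentially, at a rate that depends on $d$ \cite{LKTJ}. For matching pursuit applied to least squares, see also the lower bounds in \cite{KS}, which use specially built dictionaries, and the upper bounds in \cite{LSK}, whose exponents depend on the conditioning.

For the other powers of smoothness and convexity considered in \cite{NP}, we improve the classical rate in a range of the parameters (Theorem \ref{pq}). We do not know the optimal rate in those cases.

\section{Conditions on $E$ and on the dictionary}
\label{cond}

In this section, we collect the consequences of {\bf Conditions 1} and {\bf 2} that we need, and describe the sparse elements to which our estimates apply.

\subsection{Conditions 1 and 2}

Both conditions are preserved when a continuous affine function is added to $E$. They imply that $E$ has a unique minimizer $\bar x$ and that
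\begin{equation}
\label{growth}
\be\|x-\bar x\|^2\le e(x):=E(x)-E(\bar x),\qquad x\in H.
\end{equation}
We denote by $P_L$ the orthogonal projection onto a closed subspace $L$. The following lemma is standard.

\begin{lemma}
\label{basic}
Let $G$ satisfy {\bf Conditions 1} and {\bf 2}. Then $G'$ is Lipschitz with constant $2\al$. If $L$ is a closed subspace and $z$ minimizes $G$ on $x+L$, then $G'(z)\perp L$ and
\begin{equation}
\label{two}
\frac1{4\al}\|G'(x)-G'(z)\|^2\le G(x)-G(z)\le\frac1{4\be}\|P_LG'(x)\|^2.
\end{equation}
\end{lemma}

\begin{proof}
For any $z$, the function $f:=G-G(z)-\lan G'(z),\cdot-z\ran$ is nonnegative. By {\bf Condition 1},
$$
0\le f\Big(x-\frac{f'(x)}{2\al}\Big)\le f(x)-\frac{\|f'(x)\|^2}{4\al}.
$$
Hence $\|G'(x)-G'(z)\|^2\le4\al f(x)\le4\al^2\|x-z\|^2$. If $z$ is the minimizer on $x+L$, then $G'(z)\perp L$ and $f(x)=G(x)-G(z)$, which gives the left inequality. The right one follows from
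$$
G(x)-G(z)\le\|P_LG'(x)\|\,\|x-z\|-\be\|x-z\|^2,
$$
a consequence of {\bf Condition 2}.
\end{proof}

\subsection{Sparse elements and their connection to Compressed Sensing}

We consider elements
\begin{equation}
\label{y}
y=\sum_{i=1}^Ky_i\psi_i,\qquad K\ge1,\quad \psi_i\in\D,\quad y_i>0,
\end{equation}
and write $|y|_1:=\sum_i y_i$ and $y_{\min}:=\min_i y_i$.

\vskip .1in
\noindent
{\bf Condition 3:} There are $\nu,\sigma\in(0,1]$ and $w\in H$ such that
$$
\Big\|\sum_{i=1}^Ka_i\psi_i\Big\|^2\ge\nu^2\sum_{i=1}^Ka_i^2,\qquad a\in\R^K,
$$
and
$$
\lan w,\psi_i\ran=1,\quad 1\le i\le K,\qquad\quad \lan w,\phi\ran\le1-\sigma,\quad \phi\in\D\setminus\{\psi_1,\dots,\psi_K\}.
$$

For an orthonormal basis, every element \eqref{y} with distinct basis vectors satisfies this condition, with
$$
\nu=\sigma=1,\qquad w=\psi_1+\dots+\psi_K,\qquad \|w\|=\sqrt K.
$$
In general, $w$ is the dual certificate which guarantees that $y$ is recovered by $\ell_1$ minimization. Cand\`es and Tao \cite{CT} construct such vectors for dictionaries that have the Restricted Isometry Property with small constants.

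For $I\subset\{1,\dots,K\}$, let $L_I:={\rm span}\{\psi_i:i\in I\}$. By duality, the first part of {\bf Condition 3} gives
\begin{equation}
\label{frame}
\nu\|P_{L_I}\xi\|\le\Big(\sum_{i\in I}\lan\xi,\psi_i\ran^2\Big)^{1/2},\qquad \xi\in H.
\end{equation}

\section{Relaxed greedy algorithms for optimization}
\label{greedy}

We first define the class of algorithms to which our lower bounds apply. Let $t\in(0,1]$.

\vskip .1in
\noindent
{\bf Relaxed greedy algorithm with weakness $t$:}
\begin{itemize}
\item {\bf Step $0$}: Set $x_0:=0$.
\item {\bf Step $m$}: Select $\phi_m\in\D$ with
$$
\lan-E'(x_{m-1}),\phi_m\ran\ge t\sup_{\phi\in\D}\lan-E'(x_{m-1}),\phi\ran.
$$
Choose $\omega_m,c_m\ge0$ in any way, and set $x_m:=\omega_mx_{m-1}+c_m\phi_m$.
\end{itemize}
\vskip .1in

When $t=1$, we assume that the supremum is attained, as it always is for an orthonormal basis. The usual choices of the coefficients are as follows.
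\begin{itemize}
\item[(a)] The pure greedy algorithm minimizes $E$ on the line $x_{m-1}+\R\phi_m$.
\item[(b)] The Frank--Wolfe method with line search minimizes $E$ on the segment $[x_{m-1},R\phi_m]$, with $R>0$ fixed.
\item[(c)] The Rescaled Pure Greedy Algorithm of Gao and Petrova \cite{GP} forms
$$
\hat x_m=x_{m-1}+\al_1^{-1}\lan-E'(x_{m-1}),\phi_m\ran\phi_m,
$$
with $\al_1>\al$ fixed, and then minimizes $E$ on $\R\hat x_m$.
\item[(d)] Temlyakov's Weak Greedy Algorithm with Free Relaxation, WGAFR(co), minimizes $E$ on ${\rm span}\{x_{m-1},\phi_m\}$, see \cite{T1}.
\end{itemize}
The coefficients are nonnegative in (a) and (b). This is also so in (c), because $E(\hat x_m)<E(0)$ forces a positive rescaling factor. For (d), we will check the signs when we need them.

Under {\bf Conditions 1} and {\bf 2}, all four algorithms have the property of {\it sufficient decrease}: for some $c>0$,
\begin{equation}
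\label{sd}
E(x_{m-1})-E(x_m)\ge c\|x_m-x_{m-1}\|^2,\qquad m\ge1.
\end{equation}
Indeed, by {\bf Condition 2}, passing from a point to the minimizer on a convex set that contains it lowers $E$ by at least $\be$ times the squared distance. By {\bf Condition 1}, the first half of a step in (c) lowers $E$ by at least $(\al_1-\al)\|\hat x_m-x_{m-1}\|^2$.

The algorithm that attains the optimal rate is not required to decrease $E$. It has as parameters a number $R>0$ and thresholds $\la_m>0$, and it uses the sequence
$$
\eta_m:=\frac4{m+3},\qquad m\ge1.
$$

\noindent
{\bf Thresholded Relaxed Greedy Algorithm (TRGA(co)):}
\begin{itemize}
\item {\bf Step $0$}: Set $x_0:=0$.
\item {\bf Step $m$}: Select $\phi_m\in\D$ that maximizes $\lan-E'(x_{m-1}),\phi\ran$. Set
$$
v_m:=\begin{cases}R\phi_m,&\text{if }\lan-E'(x_{m-1}),\phi_m\ran>\la_m,\\ 0,&\text{otherwise,}\end{cases}
$$
and $x_m:=(1-\eta_m)x_{m-1}+\eta_mv_m$.
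\end{itemize}
\vskip .1in

A single step of this kind is a conditional gradient step for $E$ with an $\ell_1$ penalty of weight $\la_m$; compare \cite{HJN,FGM}. What matters here is that the penalty tends to zero at the same speed as the step size.

The benchmark for our estimates is the following special case of a theorem of Temlyakov. We do not use it in the proofs.

\begin{theorem}[\cite{T1}]
\label{TE}
Let $E$ be convex, let $\Omega=\{x:E(x)\le E(0)\}$ be bounded, and let $E(x+h)+E(x-h)-2E(x)\le C\|h\|^q$ for $x\in\Omega$ and $h\in H$, where $1<q\le2$. If a minimizer of $E$ lies in a multiple of the closed convex hull of $\D$, then the WGAFR(co) with weakness $t$ satisfies $e_m=O(m^{1-q})$.
\end{theorem}

\section{Main results}
\label{main}

The usual analysis of a step of size $\eta_m$ gives $e_m\le(1-\eta_m)e_{m-1}+C\eta_m^2$, and the last term limits the rate to $m^{-1}$. We replace $E$ by a nearby convex function for which the corresponding term is of order $\eta_m^3$. That function is built from partial minima over a hierarchy of subspaces. The use of such a hierarchy is suggested by the perceptron cycling theorem \cite{BL}, which was applied to herding in \cite{GCMW}.

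\subsection{Auxiliary lemmas}

Let $G$ satisfy {\bf Conditions 1} and {\bf 2}. Let $\cL$ be a finite family of finite dimensional subspaces with $\{0\}\in\cL$, and let $d_L\ge0$, $L\in\cL$, be numbers with $d_{\{0\}}=0$. We define
\begin{equation}
\label{V}
V(x):=\max_{L\in\cL}\Big(\min_{x+L}G+d_L\Big),\qquad D:=\max_{L\in\cL}d_L.
\end{equation}
Then $G\le V\le G+D$. We call $L$ {\it active} at $x$ if it attains the maximum.

\begin{lemma}
\label{env}
Let $L$ be active at $x$, let $z$ minimize $G$ on $x+L$, and let $\xi:=G'(z)$. Then $\xi\perp L$, and the following hold.

\noindent
{\rm (i)} $\|\xi-G'(x)\|\le2\sqrt{\al d_L}$.

\noindent
{\rm (ii)} If $L\subset L'\in\cL$, then $\|P_{L'}\xi\|\ge2\sqrt\be\,(\sqrt{d_{L'}}-\sqrt{d_L})$.

\noindent
{\rm (iii)} If $x=(1-\eta)x^-+\eta v$ with $0\le\eta\le1$, and $G(y)=0$, then
$$
V(x)\le(1-\eta)V(x^-)+\eta D+\eta\lan\xi,v-y\ran.
$$
\end{lemma}

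\begin{proof}
Comparing $L$ with $\{0\}$ in \eqref{V}, we get $G(x)-G(z)\le d_L$, and (i) follows from \eqref{two}. Since $x+L'=z+L'$, comparing $L$ with $L'$ gives
$$
d_{L'}-d_L\le G(z)-\min_{z+L'}G\le\frac{\|P_{L'}\xi\|^2}{4\be},
$$
which implies (ii). For $x'\in H$ and $l\in L$, convexity and $\xi\perp L$ yield
$$
G(x'+l)\ge G(z)+\lan\xi,x'+l-z\ran=G(z)+\lan\xi,x'-x\ran.
$$
Therefore $V(x')\ge V(x)+\lan\xi,x'-x\ran$. We add this inequality for $x'=x^-$ and $x'=y$, with weights $1-\eta$ and $\eta$, and use $V(y)\le D$ to obtain (iii).
\end{proof}

Now let $y$ be an element \eqref{y} that satisfies {\bf Condition 3}, and put
\begin{equation}
\label{Gamma}
\Gamma:=\min\Big\{\Big(1+\frac{3\sqrt\kappa}{\nu}\Big)^K,\ 1+\frac{2\sqrt\kappa\,R}{\nu\,y_{\min}}\Big\}.
\end{equation}
We run the TRGA(co) with parameters that satisfy
\begin{equation}
\label{par}
R\ge2|y|_1,\qquad \la_m=\Lambda\eta_m,\qquad \Lambda\ge\frac{12\al R\,\Gamma}{\sigma},
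\end{equation}
and consider the functions
\begin{equation}
\label{G}
G_m(x):=E(x)-E(y)+\la_m\lan w,x-y\ran.
\end{equation}
We set $\chi_m:=0$ if $v_m\in\{0,R\psi_1,\dots,R\psi_K\}$, and $\chi_m:=1$ otherwise.

\begin{lemma}
\label{step}
Let $E$ satisfy {\bf Conditions 1} and {\bf 2}, and assume \eqref{par}. There are a family $\cL$ and numbers $\bar d_L$, independent of $m$, with the following property. If $V_m$ and $D_m$ are defined by \eqref{V} with $G=G_m$ and $d_L=\bar d_L\eta_m^2$, then $D_m\le\la_m^2/(4\al)$ and
\begin{equation}
\label{rec}
V_m(x_m)\le(1-\eta_m)V_m(x_{m-1})+\eta_mD_m-\tfrac12\sigma R\la_m\eta_m\chi_m,\qquad m\ge1.
\end{equation}
\end{lemma}

\begin{proof}
We fix $m$ and omit it from $\eta_m$, $\la_m$, $v_m$ and $\chi_m$. Let
$$
\zeta:=4\al R\eta,\qquad h:=G_m'(x_{m-1})=E'(x_{m-1})+\la w.
$$
All iterates have norm at most $R$, so $\|x_m-x_{m-1}\|\le2R\eta$ and $\|G_m'(x_m)-h\|\le\zeta$. We take
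\begin{equation}
\label{dL}
d_L:=\frac{(\Gamma_L-1)^2\zeta^2}{4\al},
\end{equation}
where the family $\cL$ and the numbers $\Gamma_L\in[1,\Gamma]$, with $\Gamma_{\{0\}}=1$, are specified in the two cases below. By \eqref{par}, $\Gamma\zeta\le\sigma\la/3$, which gives the bound for $D_m$.

Let $L$ be active at $x_m$, and let $\xi$ be as in Lemma \ref{env}. Parts (i) and (ii) of that lemma give
\begin{equation}
\label{xi}
\|\xi-h\|\le\Gamma_L\zeta,\qquad \|P_{L'}\xi\|\ge\kappa^{-1/2}(\Gamma_{L'}-\Gamma_L)\zeta\quad\text{for }L\subset L'\in\cL.
\end{equation}
By part (iii), it suffices to prove that
\begin{equation}
\label{goal}
\lan\xi,v-y\ran\le-\tfrac12\sigma R\la\chi.
\end{equation}

We write $h_i:=\lan h,\psi_i\ran$, $\xi_i:=\lan\xi,\psi_i\ran$ and
$$
\tau:=\max\{0,\lan-E'(x_{m-1}),\phi_m\ran-\la\}.
$$
The choice of $\phi_m$ and the properties of $w$ show that $h_i\ge-\tau$ for all $i$, and that
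$$
\lan h,v\ran=-R\tau\quad\text{if }\chi=0,\qquad\quad \lan h,v\ran\le-R(\tau+\sigma\la)\quad\text{if }\chi=1.
$$
If $\chi=1$, it follows that $\lan h,v-y\ran\le-\sigma R\la$. Since $\|v-y\|\le3R/2$ and $\|\xi-h\|\le\sigma\la/3$, we obtain \eqref{goal}. From now on, $\chi=0$.

\vskip .05in
\noindent
{\bf Case 1: $\Gamma=A^K$, where $A:=1+3\sqrt\kappa/\nu$.}

Let $\cL$ consist of all the spaces $L_I$, with $\Gamma_{L_I}:=A^{|I|}$. Let $L_I$ be the active space, and put $\zeta_I:=A^{|I|}\zeta$. We apply \eqref{xi} and \eqref{frame} to $L'=L_{I\cup\{i\}}$ and find
\begin{equation}
\label{gap}
\xi_i=0,\quad i\in I,\qquad\quad |\xi_i|\ge3\zeta_I,\quad i\notin I.
\end{equation}
Suppose that $\lan\xi,v\ran=0$. Then $R\tau=\lan\xi-h,v\ran\le R\zeta_I$, so $\xi_i\ge-\tau-\zeta_I\ge-2\zeta_I$ for all $i$. By \eqref{gap}, all $\xi_i$ are nonnegative. Thus $\lan\xi,y\ran\ge0$, and \eqref{goal} holds.

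Otherwise, $v=R\psi_j$ with $j\notin I$. Then $|\xi_j+\tau|\le\zeta_I$, and \eqref{gap} forces $\xi_j\le-3\zeta_I$. For every $i$,
$$
\xi_i\ge-\tau-\zeta_I\ge\xi_j-2\zeta_I\ge2\xi_j.
$$
Hence $\lan\xi,y\ran\ge2\xi_j|y|_1\ge R\xi_j=\lan\xi,v\ran$, which is \eqref{goal}.

\vskip .05in
\noindent
{\bf Case 2: $\Gamma=1+2\sqrt\kappa R/(\nu y_{\min})$.}

Let $Y:={\rm span}\{\psi_1,\dots,\psi_K\}$, $\cL:=\{\{0\},Y\}$ and $\Gamma_Y:=\Gamma$. If the active space is $Y$, then $\lan\xi,v-y\ran=0$, because $v-y\in Y$. If it is $\{0\}$, then \eqref{xi} reads
\begin{equation}
\label{case2}
\|\xi-h\|\le\zeta,\qquad \nu y_{\min}\|P_Y\xi\|\ge2R\zeta.
\end{equation}
As $\nu y_{\min}\le R/2$, we get $\nu y_{\min}\|P_Yh\|\ge\frac32R\zeta$. We now use $R\ge2|y|_1$, the inequality $h_i+2\tau\ge|h_i|$, and \eqref{frame}:
$$
\lan h,v-y\ran\le-\sum_iy_i(h_i+2\tau)\le-y_{\min}\sum_i|h_i|\le-\nu y_{\min}\|P_Yh\|\le-\tfrac32R\zeta.
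$$
Replacing $h$ by $\xi$ changes the left side by at most $\frac32R\zeta$, and \eqref{goal} follows.
\end{proof}

\subsection{Convergence rates for TRGA(co)}

Our first main result makes no assumption on the minimizer in part (i).

\begin{theorem}
\label{upper}
Let $E$ satisfy {\bf Conditions 1} and {\bf 2}, let $y$ be an element \eqref{y} that satisfies {\bf Condition 3}, and let the parameters of the TRGA(co) satisfy \eqref{par}.

\noindent
{\rm (i)} For all $m\ge1$,
$$
\sqrt{E(x_m)-E(\bar x)}\le\sqrt{E(y)-E(\bar x)}+\frac{8\Lambda\|w\|}{\sqrt\be\,(m+3)}.
$$

\noindent
{\rm (ii)} If $y=\bar x$, then
$$
e_m\le\frac{64\Lambda^2\|w\|^2}{\be(m+3)^2},\qquad \|x_m-\bar x\|\le\frac{8\Lambda\|w\|}{\be(m+3)},
$$
and $x_m$ is a linear combination of $\psi_1,\dots,\psi_K$ and at most
$$
\frac{16\Lambda\|w\|^2}{\sigma\be R}\ln(m+2)
$$
other elements of $\D$.
\end{theorem}

\begin{proof}
Let
$$
s:=\sqrt{e(y)},\qquad b_m:=\frac{\la_m\|w\|}{\sqrt\be},\qquad B_m:=2b_m(s+b_m).
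$$
Since $\|w\|\ge1$ and $\be\le\al$, Lemma \ref{step} gives $D_m\le B_m/4$. We first observe that, for any $z\in H$,
\begin{equation}
\label{impl}
G_m(z)\le B_m\quad\Longrightarrow\quad E(z)-E(y)\le2B_m.
\end{equation}
Indeed, let $r:=\sqrt{e(z)}$. By \eqref{growth}, $\sqrt\be\|z-y\|\le r+s$, so the hypothesis gives $r^2-s^2\le B_m+b_m(r+s)$. If $r^2-s^2>2B_m$, then $r^2-s^2<2b_m(r+s)$. Thus $r<s+2b_m$ and $r^2-s^2<2B_m$, a contradiction.

We prove by induction that
\begin{equation}
\label{ind}
V_m(x_m)\le\Big(1-\frac3{m+3}\Big)B_m,\qquad m\ge1.
\end{equation}
For $m=1$ this follows from \eqref{rec}, because $\eta_1=1$. Assume \eqref{ind} for $m$, and put $n:=m+3$ and $\theta:=\la_{m+1}/\la_m=n/(n+1)$. Then
$$
G_{m+1}=\theta G_m+(1-\theta)(E-E(y)).
$$
For $L\in\cL$, let $z_L$ minimize $G_m$ on $x_m+L$. We use $z_L$ as a competitor for $G_{m+1}$, and the inequality $\bar d_L\eta_{m+1}^2\le\theta\bar d_L\eta_m^2$, to get
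\begin{equation}
\label{shift}
V_{m+1}(x_m)\le\theta V_m(x_m)+(1-\theta)\max_{L\in\cL}\big(E(z_L)-E(y)\big).
\end{equation}
Since $G_m(z_L)\le V_m(x_m)\le B_m$, \eqref{impl} applies to each $z_L$. Therefore
\begin{equation}
\label{shift2}
V_{m+1}(x_m)\le\theta V_m(x_m)+2(1-\theta)B_m\le\frac{n-1}{n+1}B_m\le\theta^2B_m\le B_{m+1}.
\end{equation}
Now \eqref{rec} gives $V_{m+1}(x_{m+1})\le(1-\frac34\eta_{m+1})B_{m+1}$, which completes the induction.

From \eqref{ind}, the inequality $G_m\le V_m$ and \eqref{impl}, we obtain
$$
e_m\le s^2+2B_m=(s+2b_m)^2.
$$
This is (i). With \eqref{growth}, it also gives the two error estimates in (ii).

It remains to count the steps with $\chi_m=1$ when $y=\bar x$. In this case $B_m=2b_m^2$ and $B_{m+1}=\theta^2B_m$. By \eqref{growth}, $G_m\ge-b_m^2/4$ on $H$, so
$$
Z_m:=V_m(x_m)/B_m\ge-1/8.
$$
Let $c:=\sigma\be R/(4\Lambda\|w\|^2)$. From \eqref{rec} and the first inequality in \eqref{shift2}, we have $Z_1\le\frac14-c\chi_1$ and
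$$
Z_{m+1}\le\Big(1-\frac3n\Big)Z_m+\frac{2(n-3)}{n^2}+\frac1{n+1}-c\chi_{m+1}\le Z_m+\frac4n-c\chi_{m+1}.
$$
Summation yields $c\sum_{k\le m}\chi_k\le\frac38+4\ln\frac{m+2}3\le4\ln(m+2)$.
\end{proof}

For an orthonormal basis, a $K$-sparse minimizer and the smallest admissible $\Lambda$, the theorem gives
$$
e_m\le C\al\kappa K\,\Gamma^2R^2m^{-2},
$$
with an absolute constant $C$. The first quantity in \eqref{Gamma} makes this bound uniform over all $K$-sparse minimizers with $|\bar x|_1\le R/2$, but exponential in $K$. The second makes it polynomial in $K$, $\kappa$ and the ratio of $R$ to the smallest nonzero coefficient. We do not know whether a bound can be both uniform and polynomial.

\begin{rem}
\label{free}
If $\bar x$ satisfies {\bf Condition 3}, the rate $O(m^{-2})$ can be attained without knowing any of the constants in \eqref{par}.
\end{rem}

\begin{proof}
Starting with $j=1$, run the TRGA(co) with $R=2^j$ and $\Lambda=4^j$. If the $k$-th iterate of the run has $\|E'(x_k)\|>8^j/k$, increase $j$ by one and restart from $0$. A restart is a step \eqref{relax} with $\omega_m=c_m=0$. For large $j$, \eqref{par} holds, and then by \eqref{two} with $L=H$,
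$$
\|E'(x_k)\|\le2\sqrt{\al e_k}\le16\sqrt\kappa\,\|w\|4^j/k\le8^j/k.
$$
Hence there are finitely many restarts. In the last run, $e_k\le\|E'(x_k)\|^2/(4\be)=O(k^{-2})$.
\end{proof}

\subsection{Lower bounds for all relaxed greedy algorithms}

Let $H$ be separable and infinite dimensional, and let $\D=\{\pm\varphi_j\}$ come from an orthonormal basis. We construct an objective function for which a coefficient can be lowered only after many other coefficients have been raised. A wrong term can then be spread out, but only rescaling can diminish it, and rescaling disturbs the correct terms.

Fix $t\in(0,1]$ and $0<\e\le1/10$. Choose an integer $N\ge2$ so large that
$$
a:=1+\frac{\ln(8/t)}{\ln N}<1+\frac\e2,
$$
and put
$$
\rho:=\frac t{4N},\qquad \delta:=\frac{t\rho}8,\qquad\text{so that}\quad \frac\rho2=N^{-a}.
$$
Let $T$ be the disjoint union of two infinite trees, with roots $o_1$ and $o_2$, in which every vertex has $N$ children. We denote by $j^-$ the parent of $j$, and by $|j|$ the distance from $j$ to its root. We index the basis by $T\cup\{*\}$, where $*$ is one additional index, and write $x(j):=\lan x,\varphi_j\ran$. Let
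$$
\bar x:=-\varphi_{o_1}-\varphi_{o_2}-\varphi_*,\qquad u:=x-\bar x,
$$
and define
\begin{equation}
\label{example}
E(x):=\frac12u(*)^2+\frac\delta2\sum_{j\in T}u(j)^2+\frac12\sum_{j\in T}r(j)^2,
\end{equation}
where $r(o_1)=r(o_2):=0$ and $r(j):=(\rho u(j^-)-u(j))_+$ at the other vertices.

The linear map $u\mapsto(\rho u(j^-)-u(j))_j$ has norm at most $1+\rho\sqrt N\le5/4$. The function $s\mapsto\frac12s_+^2$ is convex, and its derivative is Lipschitz with constant one. Hence $E$ satisfies {\bf Conditions 1} and {\bf 2} with $\al=1$ and $\be=\delta/2$, and its minimizer is $\bar x$. The gradient $g=E'(x)$ is given by $g(*)=u(*)$ and
\begin{equation}
\label{grad}
g(j)=\delta u(j)-r(j)+\rho\sum_{k^-=j}r(k),\qquad j\in T.
\end{equation}

\begin{lemma}
\label{ratchet}
Let $x\ne\bar x$ and $\gamma:=\max_i|g(i)|$. If $j\in T$ and $g(j)\ge t\gamma$, then $u(j)>0$ and
$$
u(k)\ge N^{-a}u(j)\quad\text{for every child $k$ of $j$},\qquad u(i)\ge-\frac3t\,u(j)\quad\text{for every }i\in T.
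$$
\end{lemma}

\begin{proof}
Fix any $i\in T$. Let $S$ be the set of descendants $k\ne i$ of $i$ such that $r>0$ at every vertex of the path from $i$ to $k$, with $i$ excluded and $k$ included. Let $r^*:=\sup_Sr<\infty$, with $r^*=0$ if $S$ is empty.

For $k\in S$ we have $u(k)<\rho u(k^-)$, and so, by induction along the path, $u(k)\le u(i)_+$. A child of a vertex in $S\cup\{i\}$ either lies in $S$ or has $r=0$. Therefore \eqref{grad} gives
$$
r(k)\le\gamma+\delta u(i)_++N\rho r^*,\qquad k\in S.
$$
Since $N\rho=t/4\le1/4$, we conclude that
\begin{equation}
\label{rbound}
r(k)\le r^*\le\tfrac43\big(\gamma+\delta u(i)_+\big)\quad\text{for every child $k$ of $i$}.
\end{equation}
Inserting this in \eqref{grad}, we get
\begin{equation}
\label{gbound}
g(i)\le\delta u(i)+\tfrac t3\big(\gamma+\delta u(i)_+\big),\qquad i\in T.
\end{equation}

For $i=j$, \eqref{gbound} gives $0<\frac23t\gamma\le\delta u(j)+\frac13\delta u(j)_+$. Thus $u(j)>0$ and $\gamma\le2\delta u(j)/t$. If $k$ is a child of $j$, then \eqref{rbound} yields $r(k)\le4\delta u(j)/t=\rho u(j)/2$, and
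$$
u(k)\ge\rho u(j)-r(k)\ge N^{-a}u(j).
$$
Finally, if $u(i)<0$, then \eqref{gbound} and $g(i)\ge-\gamma$ give $\delta u(i)\ge-\frac43\gamma\ge-3\delta u(j)/t$.
\end{proof}

By a {\it cut} we mean a finite set $C$ of non-root vertices of one of the two trees, which meets every infinite branch of that tree exactly once. Each cut satisfies $\sum_{j\in C}N^{-|j|}=1$. For finitely supported $x$, we measure the wrong terms and the correct terms by
$$
\Psi(x):=\max_{C}\ \min_{j\in C}N^{a|j|}x(j),\qquad \mu(x):=\min\{-x(o_1),-x(o_2)\}.
$$
A sufficiently deep level of a tree is a cut with value zero, and only finitely many positive values can occur. So the maximum exists, and $\Psi\ge0$. Both functions are positively homogeneous, and $\mu(x)\ge1-\|x-\bar x\|$.

\begin{lemma}
\label{cut}
Let $x$ have at most $n$ nonzero coefficients, where $n\ge1$.

\noindent
{\rm (i)} $\Psi(x)\le n^{a-1/2}\|x-\bar x\|$.

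\noindent
{\rm (ii)} Let $x\ne\bar x$, let $\phi\in\D$ satisfy $\lan-E'(x),\phi\ran\ge t\gamma$, and let $x':=x+c\phi$ with $c\ge0$. Then
$$
\Psi(x')\ge\Psi(x),\qquad \mu(x')\le\mu(x)+\min\Big\{\frac4t\Psi(x),\ \sqrt2\,\|x-\bar x\|\Big\}.
$$
\end{lemma}

\begin{proof}
Let $C$ be a cut at which $\Psi(x)$ is attained. Note that $x(j)=u(j)$ at all non-root vertices. For (i), we may assume $\Psi(x)>0$. Then $|C|\le n$, and by Jensen's inequality,
$$
\|x-\bar x\|^2\ge\Psi(x)^2\sum_{j\in C}\big(N^{-|j|}\big)^{2a}\ge\Psi(x)^2\,|C|^{1-2a}\ge\Psi(x)^2n^{1-2a}.
$$

We turn to (ii). The value of $C$ can drop only if $\phi=-\varphi_j$ with $j\in C$. In that case $g(j)\ge t\gamma$, and we replace $j$ in $C$ by its children. By Lemma \ref{ratchet}, the value of the new cut at $x'$ is at least $\Psi(x)$.

The function $\mu$ can increase only if $\phi=-\varphi_{o_1}$ or $\phi=-\varphi_{o_2}$. By symmetry, assume the former. Then
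$$
\mu(x')\le-x(o_2)=\mu(x)+\big(u(o_1)-u(o_2)\big)_+.
$$
The last term is at most $\sqrt2\|u\|$. By Lemma \ref{ratchet}, it is also at most $4u(o_1)/t$. The children of $o_1$ form a cut, so the same lemma gives $u(o_1)\le\Psi(x)$.
\end{proof}

We can now prove our second main result.

\begin{theorem}
\label{lower}
Let $t\in(0,1]$ and $0<\e\le1/10$. The function \eqref{example} satisfies {\bf Conditions 1} and {\bf 2}, its minimizer has three nonzero coefficients, and every relaxed greedy algorithm with weakness $t$ applied to it has the following properties.

\noindent
{\rm (i)} For infinitely many $m$,
$$
\|x_m-\bar x\|>\frac1{5m},\qquad\text{and hence}\quad e_m>\frac{\be}{25}\,m^{-2}.
$$

\noindent
{\rm (ii)} For every $m\ge1$, if $x_m$ has at most $n$ nonzero coefficients, where $n\ge1$, then
$$
e_m\ge\frac{\be t^2}{25}\,m^{-2}n^{-1-\e}.
$$
In particular, this always holds with $n=m$.

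\noindent
{\rm (iii)} If \eqref{sd} holds, then $\limsup_{m\to\infty}m^{1+\e}e_m=\infty$. This applies to each of the algorithms {\rm (a)--(d)} in \S\ref{greedy}.
\end{theorem}

\begin{proof}
Let $u_m:=x_m-\bar x$. We first show that
\begin{equation}
\label{inv}
\mu(x_m)\le\frac{4m}t\,\Psi(x_m),\qquad m\ge0.
\end{equation}
This is clear for $m=0$. Assume it for $m-1$. Then $x_{m-1}\ne\bar x$, because $\mu(\bar x)=1$ and $\Psi(\bar x)=0$. If $\omega_m=0$, then $x_m$ vanishes at one of the roots, so $\mu(x_m)\le0$. If $\omega_m>0$, then
\begin{equation}
\label{factor}
x_m=\omega_m\Big(x_{m-1}+\frac{c_m}{\omega_m}\phi_m\Big),
\end{equation}
and \eqref{inv} follows from Lemma \ref{cut}(ii) and homogeneity. We also see that $\mu(x_m)>0$ implies $\omega_m>0$ and $\Psi(x_m)>0$.

By \eqref{inv} and Lemma \ref{cut}(i),
$$
1-\|u_m\|\le\frac{4m}t\,n^{a-1/2}\|u_m\|.
$$
Thus $\|u_m\|\ge\frac t5m^{-1}n^{1/2-a}$, which together with \eqref{growth} proves (ii).

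Suppose that (i) fails, so that $\|u_m\|\le1/(5m)$ for all $m\ge m_0\ge1$. For these $m$ we have $\mu(x_m)\ge4/5$, and we may define $Q_m:=\mu(x_m)/\Psi(x_m)$. This quotient is unchanged by rescaling. Hence \eqref{factor} and Lemma \ref{cut}(ii) give
$$
Q_{m+1}\le Q_m\Big(1+\frac{\sqrt2\|u_m\|}{\mu(x_m)}\Big)\le Q_m\Big(1+\frac2{5m}\Big),
$$
and $Q_m=O(m^{2/5})$. On the other hand, Lemma \ref{cut}(i) with $n=m$ gives $Q_m\ge4m^{3/2-a}$. Since $3/2-a>9/20$, this is a contradiction.

For (iii), suppose that \eqref{sd} holds and that $e_m=O(m^{-1-\e})$. By the Cauchy--Schwarz inequality,
$$
\sum_{k<m\le2k}\|x_m-x_{m-1}\|\le\sqrt{ke_k/c}=O(k^{-\e/2}),
$$
so $\sum_m\|x_m-x_{m-1}\|<\infty$. Choose $m_0$ such that $\mu(x_m)\ge1/2$ for $m\ge m_0$, and let $m>m_0$. The element $\phi_m$ vanishes at one of the roots, and that coordinate shows that
$$
|\omega_m-1|\le2\|x_m-x_{m-1}\|.
$$
These $\omega_m$ are positive, so their partial products are bounded below by a positive constant. By \eqref{factor} and Lemma \ref{cut}(ii),
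$$
\Psi(x_m)\ge\Psi(x_{m_0})\prod_{k=m_0+1}^m\omega_k\ge c'>0.
$$
Now Lemma \ref{cut}(i) gives $e_m\ge\be c'^2m^{1-2a}$. This contradicts our assumption, as $2a-1<1+\e$.

It remains to check that the WGAFR(co), applied to \eqref{example}, uses nonnegative coefficients. At $x=0$, we have $g(*)=1$ and $|g(j)|\le\rho<t$ on $T$. Hence $x_1=-\varphi_*$ and $E(x_1)=3\delta<1/2$. Since $E\ge1/2$ wherever $x(*)=0$, no multiple of an element of $\D$ has a smaller value than $x_1$.

Let $m\ge2$, and assume that the earlier coefficients are nonnegative. Then $x_{m-1}\ne\bar x$ by \eqref{inv}, and so $E(x_m)<E(x_{m-1})$. Since $\lan E'(x_{m-1}),x_{m-1}\ran=0$, convexity gives $c_m\lan E'(x_{m-1}),\phi_m\ran<0$, that is, $c_m>0$. If $\omega_m\le0$, the segment $(x_{m-1},x_m]$ would contain a multiple of $\phi_m$. At that point $E<E(x_{m-1})\le E(x_1)$, which is impossible.
\end{proof}

The condition number of \eqref{example} is large, and it grows as $\e\to0$. The theorem therefore determines the best exponents that hold for all $\kappa$. It does not exclude faster rates for well conditioned problems.

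\subsection{Other exponents and constrained problems}

We close with two more applications of Lemma \ref{env}. First, let $1<q\le2\le p<\infty$, with conjugate exponents $q'$ and $p'$. We replace {\bf Conditions 1} and {\bf 2} by the assumption that for every ball there are $\al,\be>0$ such that
\begin{equation}
\label{local}
\be\|x'-x\|^p\le E(x')-E(x)-\lan E'(x),x'-x\ran\le\al\|x'-x\|^q
\end{equation}
for all $x,x'$ in that ball.

\begin{theorem}
\label{pq}
Let $E$ satisfy \eqref{local}, let it have a minimizer $\bar x$ of the form \eqref{y} that satisfies {\bf Condition 3}, and let $R\ge2|\bar x|_1$. If $\Lambda$ is large enough, then the TRGA(co) with $\la_m=\Lambda\eta_m^{(q-1)p'/q'}$ satisfies
$$
e_m=O(m^{-r}),\qquad r:=(q-1)\frac{(p')^2}{q'}.
$$
\end{theorem}

This exponent exceeds the one in Theorem \ref{TE} when $(p')^2>q'$. For example, this happens for $p=2$, $q>4/3$, and for $q=2$, $p<2+\sqrt2$.

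\begin{proof}
Define $G_m$ by \eqref{G} with $y=\bar x$. By convexity and \eqref{local}, $E$ and $E'$ are bounded on balls, and $e(x)\ge c\|x-\bar x\|$ when $\|x-\bar x\|\ge1$, for some $c>0$. We consider only $m$ so large that $\la_m\|w\|\le c/2$. For $\|x\|\le R$, the point $x$ and the minimizer $z$ of $G_m$ on $x+Y$ then lie in a fixed ball $\mathcal B$, independent of $m$ and $\Lambda$.

For $x,z\in\mathcal B$, we repeat the proof of Lemma \ref{basic}, moving from $x$ a distance $(\|f'(x)\|/(2\al))^{1/(q-1)}$ in the direction $-f'(x)$. Here $\al$ is the constant for the $1$-neighborhood of $\mathcal B$, enlarged so that this distance is at most one. We get $\|f'(x)\|^{q'}\le Cf(x)$. It follows that
$$
\|E'(x_m)-E'(x_{m-1})\|\le\zeta:=C\eta_m^{q-1},
$$
and \eqref{two} is replaced by
$$
C^{-1}\|G_m'(x)-G_m'(z)\|^{q'}\le G_m(x)-G_m(z)\le C\|P_YG_m'(x)\|^{p'}.
$$

Define $V_m$ with $\cL=\{\{0\},Y\}$ and $d_Y=D_m:=C_1\zeta^{p'}$, and let $h$ and $\xi$ be as in Lemma \ref{step}. If $C_1$ is large enough, then \eqref{case2} holds whenever the active space at $x_m$ is $\{0\}$. For either active space, since $p'\le q'$,
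$$
\|\xi-h\|\le\zeta+CD_m^{1/q'}\le C\eta_m^{(q-1)p'/q'}\le\sigma\la_m/3,
$$
provided that $\Lambda$ is large. The proof of \eqref{goal} for $\chi=1$ and in Case 2 used only these estimates and $\xi\perp L$, while Lemma \ref{env}(iii) used only convexity. Hence \eqref{rec} holds, with $D_m=O(m^{-r})$. So does \eqref{shift}, with $\theta=\la_{m+1}/\la_m$, because $D_{m+1}\le\theta D_m$. Note that $1-\theta\le1/(m+4)$.

On $\mathcal B$ we have $\be\|z-\bar x\|^p\le e(z)$, and Young's inequality gives
\begin{equation}
\label{young}
e(z)\le2G_m(z)+C\la_m^{p'}\le2G_m(z)+Cm^{-r}.
\end{equation}
For $W_m:=\max\{V_m(x_m),0\}$, the inequalities \eqref{rec}, \eqref{shift} and \eqref{young} yield
$$
W_{m+1}\le\Big(1-\frac3{m+4}\Big)W_m+Cm^{-1-r}.
$$
We multiply by $(m+2)(m+3)(m+4)$ and sum. Since $r\le2$, this gives $W_m=O(m^{-r})$, and \eqref{young} with $z=x_m$ completes the proof.
\end{proof}

For a finite set of vertices, no threshold is needed. The last theorem concerns the ordinary Frank--Wolfe method, and its constant does not depend on the position of the minimizer.

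\begin{theorem}
\label{poly}
Let $E$ satisfy {\bf Conditions 1} and {\bf 2}, and let $P\subset H$ be a polytope with at least two vertices. Let $x_0\in P$ and $x_m=(1-\eta_m)x_{m-1}+\eta_mv_m$, where $v_m$ is a vertex that minimizes $\lan E'(x_{m-1}),\cdot\ran$ on $P$. Then
$$
E(x_m)-\min_PE\le C(P,\kappa)\,\al\,m^{-2},\qquad m\ge1.
$$
\end{theorem}

\begin{proof}
Let $y$ minimize $E$ on $P$, and let $G:=E-E(y)$. Let $\mathcal F$ be the set of differences of vertices, and let $\cL$ consist of the spans of the subsets of $\mathcal F$. Put
$$
\nu:=\min\Big\{\frac{{\rm dist}(f,L)}{\|f\|}:\ L\in\cL,\ f\in\mathcal F\setminus L\Big\}>0.
$$
Define $V_m$ and $D_m$ by \eqref{V} and \eqref{dL}, with
$$
\zeta:=2\al\eta_m\,{\rm diam}\,P,\qquad \Gamma_L:=(1+2\sqrt\kappa/\nu)^{\dim L}.
$$
If $L$ is active at $x_m$, then \eqref{xi} holds with $h=E'(x_{m-1})$.

Let $v$ be a vertex and $f:=v_m-v$. If $f\in L$, then $\lan\xi,f\ran=0$. Otherwise, \eqref{xi} with $L'=L+\R f$ gives
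$$
|\lan\xi,f\ran|={\rm dist}(f,L)\,\|P_{L'}\xi\|\ge2\Gamma_L\zeta\|f\|,
$$
while $\lan\xi,f\ran\le\lan\xi-h,f\ran\le\Gamma_L\zeta\|f\|$. In both cases $\lan\xi,f\ran\le0$. Therefore $\lan\xi,v_m-y\ran\le0$, and by Lemma \ref{env}(iii),
$$
V_m(x_m)\le(1-\eta_m)V_m(x_{m-1})+\eta_mD_m.
$$
In particular, $V_1(x_1)\le D_1$. For $m\ge2$ and $n=m+3$, we have $V_m\le V_{m-1}$ and $D_{m-1}=D_mn^2/(n-1)^2$. Since $(n-4)n^2\le(n-2)(n-1)^2$, induction gives
$$
G(x_m)\le V_m(x_m)\le2D_m\le C(P,\kappa)\,\al\,m^{-2}.
$$
\end{proof}

\end{document}
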